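# Total Preference Cycles on Restricted Domains: A Sharp Trade-off with Dictatorship

Claude

*Autonomous unpublished manuscript*

## Abstract

Livson and Prokopenko strengthened Arrow's Impossibility Theorem by showing that, on the unrestricted domain, every non-dictatorial social welfare function satisfying Independence of Irrelevant Alternatives (IIA) and Unanimity produces a preference cycle through all $A$ alternatives. We determine how far the domain can be shrunk when all individuals draw their preferences from a common set of orders. For $A\ge3$ and any finite number $N\ge2$ of individuals, the least number of weak orders whose removal invalidates the theorem is exactly the number of weak orders on $A-2$ alternatives. For strict preferences it is $(A-2)!$.

Our main result describes what survives beyond this threshold, for strict preferences and many alternatives. Suppose the domain contains a fraction $\delta$ of all strict orders, and a social welfare function satisfying IIA and Unanimity never produces a cycle through all alternatives. Then one individual is a dictator on at least $(1-\sqrt{1-\delta}-o(1))A$ alternatives, as $A\to\infty$ and uniformly in $N$. The constant $1-\sqrt{1-\delta}$ is best possible for every $\delta$.

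## 1 Introduction

Arrow's Impossibility Theorem states that, with at least three alternatives, a method of aggregating rankings cannot have all of Unrestricted Domain, Unanimity, IIA, Non-Dictatorship and Transitivity. Building on work of D'Antoni [2], Livson and Prokopenko [1] showed that Transitivity can be replaced by a much weaker demand: that no aggregate contains a *total preference cycle*, i.e., one that visits every alternative. Their theorem can be put as follows.

**Formulation 1.** If a social welfare function satisfies Unrestricted Domain, IIA and Unanimity, and never produces a total preference cycle, then it has a dictator.

The classical response to Arrow's theorem is to restrict the domain. This response is especially promising against Formulation 1, because a total cycle is easy to prevent. It is enough that one alternative beats all others, or loses to all others. We therefore ask how many orders must be forbidden to escape Formulation 1, and how much of the dictatorship remains when more are forbidden.

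We answer the first question exactly, for both weak and strict preferences (Theorem 4.2.1). For strict preferences, the fraction of orders that must be forbidden is $1/(A(A-1))$.

We answer the second question asymptotically, for strict preferences (Theorem 4.3.1 and Corollary 4.3.2). If a fraction $\delta$ of the strict orders is allowed, then IIA, Unanimity and the absence of total cycles force a single individual to

- be decisive over at least a fraction $\delta-o(1)$ of the ordered pairs of alternatives, and
- dictate a set containing at least a fraction $1-\sqrt{1-\delta}-o(1)$ of the alternatives.

The error terms vanish as $A\to\infty$, independently of the number of individuals. For instance, forbidding a quarter of all strict orders always leaves a dictator on roughly half of the alternatives or more. One construction matches both bounds for every $\delta$ (Example 4.3.3). We assume neither neutrality nor monotonicity, and aggregates may contain indifference.

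## 2 Background

### 2.1 Total Preference Cycles

The proof of Formulation 1 in [1, Theorem 4.3.2] extends a cyclic profile on three alternatives to a specific profile on all of them. It uses Unrestricted Domain to ensure that this profile is available.

For pairwise majority voting, spanning cycles were studied earlier by Bell [3]. He showed that uniformly random profiles produce one with probability tending to 1 as the number of alternatives grows. Lemma 4.1.3 below is a version of Bell's theorem for other neutral rules.

### 2.2 Restricted Domains

The literature on restricted domains mostly retains Transitivity. Kalai and Muller [4] characterised the domains that admit a non-dictatorial transitive rule. In a setting without indifference, Ozdemir and Sanver [5] found six orders whose presence in a domain already forces a dictator. Arrow's theorem also holds whenever every triple of alternatives can be ranked in every way (see [6]). This last condition does not suffice for Formulation 1 (Note 4.2.2).

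The construction in Theorem 4.2.1 takes a single pair away from a dictator. That device is familiar from the domains with an inseparable pair introduced by Kalai and Ritz (see [7]).

### 2.3 Trade-off Theorems

Our main result is closest in form to the trade-off of Campbell and Kelly [8]. They keep Transitivity and IIA, drop Unanimity, and weigh the size of a dictated set against the number of pairs whose social ranking is fixed in advance. The quantitative Arrow theorems of Mossel [9] and Keller [10] instead bound the probability that some intransitivity occurs. We are not aware of an earlier result relating total cycles to the size of the domain.

## 3 Framework

### 3.1 Domains and Social Welfare Functions

Fix a set $\mathcal A$ of $A\ge3$ alternatives and a set $[N]=\{1,\dots,N\}$ of $N\ge2$ individuals. We write $\mathbf{Pref}(\mathcal A)$, $\mathbf{Weak}(\mathcal A)$ and $\mathbf{Strict}(\mathcal A)$ for the complete relations, weak orders and strict orders on $\mathcal A$. The symbols $x\succeq y$, $x\succ y$ and $x\sim y$ mean that $x$ is weakly preferred, strictly preferred and indifferent to $y$.

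Orders are listed from best to worst. For example, if $\pi$ is an order on $\mathcal A\setminus\{a,b\}$, then $a\pi b$ has $a$ alone at the top and $b$ alone at the bottom.

**Definition 3.1.1.** A ***domain*** is a non-empty set $D\subseteq\mathbf{Weak}(\mathcal A)$. It is ***strict*** if $D\subseteq\mathbf{Strict}(\mathcal A)$, and its ***density*** is then $|D|/A!$. A ***social welfare function*** on $D$ is a map $w:D^N\to\mathbf{Pref}(\mathcal A)$. It satisfies:

- **IIA** if the aggregate comparison of any two alternatives is determined by the individual comparisons of those two.
- **Unanimity** if every strict preference held by all individuals holds in the aggregate.

A ***dictator*** is an individual all of whose strict preferences hold in the aggregate, at every profile in $D^N$.

**Definition 3.1.2.** A ***total preference cycle*** in a complete relation is an enumeration $x_1\succeq x_2\succeq\dots\succeq x_A\succeq x_1$ of $\mathcal A$ with at least one strict step. A ***dominant set*** is a non-empty proper subset $U\subset\mathcal A$ such that $x\succ y$ for all $x\in U$ and $y\notin U$. We call $w$ ***admissible*** if it satisfies IIA and Unanimity and no relation in its image has a total preference cycle.

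A relation with a dominant set has no total preference cycle.

### 3.2 Coalitions and Decisiveness

**Definition 3.2.1.** A coalition $S\subseteq[N]$ ***splits*** $(x,y)$ at a profile if its members strictly prefer $x$ to $y$ and everyone else strictly prefers $y$ to $x$. For $x\ne y$, we write $x\rhd_S y$ if either $S=[N]$, or some profile in $D^N$ at which $S$ splits $(x,y)$ has $x\succ y$ in the aggregate.

Under IIA and Unanimity, at any profile where $S$ splits $(x,y)$, the aggregate has $x\succ y$ if $x\rhd_S y$, and $y\succeq x$ otherwise. Moreover,

$$x\rhd_S y\quad\text{and}\quad y\rhd_{[N]\setminus S}x\quad\text{never both hold.}\tag{1}$$

**Definition 3.2.2.** Let $D$ be strict. Individual $i$ is ***decisive*** over $(x,y)$ if $x\rhd_S y$ for every $S\ni i$. Otherwise, $(x,y)$ is a ***defect*** of $i$, and a coalition $S\ni i$ for which $x\rhd_S y$ fails is a ***witness*** of that defect. Individual $i$ ***dictates*** $X\subseteq\mathcal A$ if $i$ is decisive over all ordered pairs of distinct alternatives in $X$.

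Equivalently, $i$ is decisive over $(x,y)$ when both rankings of the pair occur in $D$ and $i$'s preference for $x$ over $y$ always prevails. In particular, nobody is counted as decisive merely because the domain rules out disagreement.

### 3.3 Families of Coalitions

**Definition 3.3.1.** A family $\mathcal F$ of subsets of a finite set $V$ is ***proper*** if it contains $V$ and never contains both a set and its complement. It is ***principal at*** $v$ if $\mathcal F=\{S: v\in S\}$. Given a partition of $V$, the ***induced family*** consists of the sets of parts whose union lies in $\mathcal F$.

A family induced by a proper family is proper.

**Definition 3.3.2.** Given strict orders $(P_v)_{v\in V}$ on $[m]$, let $R(p,q)$ be the set of $v$ for which $P_v$ ranks $p$ above $q$. An ***$\mathcal F$-cut*** is a non-empty proper subset $W\subset[m]$ with $R(p,q)\in\mathcal F$ for all $p\in W$ and $q\notin W$.

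## 4 Results

### 4.1 Properties of Cycles, Coalitions and Random Orders

We collect four lemmas for use in Section 4.3. They are proved in Appendix A.

**Lemma 4.1.1.** A complete relation with no dominant set and at least one strict comparison has a total preference cycle.

**Lemma 4.1.2.** For every non-principal proper family on $[N]$, there is a partition of $[N]$ into at most three parts such that the family induced on it, and on each of its refinements, is non-principal.

**Lemma 4.1.3.** Fix a non-principal proper family $\mathcal F$ on $[k]$. The probability that $k$ independent uniformly random strict orders on $[m]$ have an $\mathcal F$-cut tends to $0$ as $m\to\infty$.

**Lemma 4.1.4.** Let $F$ be a set of strict orders of density $\varphi$ on a finite set. Let $\tau$ be a random $r$-tuple of distinct elements, such that two independent copies of $\tau$ share an element with probability at most $\eta$. Fix a ranking of the $r$ positions of the tuple, and let $\varphi_\tau$ be the density of the set of orders in $F$ that rank the entries of $\tau$ in this way. Then

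$$\mathbb E\,\bigl|\varphi_\tau-\varphi/r!\bigr|\le\sqrt\eta .$$

### 4.2 The Largest Domain without a Dictator

In this section, $\mathbf O$ stands for either $\mathbf{Weak}$ or $\mathbf{Strict}$, and $c_n$ is the number of orders of that kind on $n$ alternatives, with $c_0=1$. Thus $c_n=n!$ in the strict case, and $c_1,c_2,c_3,c_4,\ldots=1,3,13,75,\ldots$ in the weak case.

**Theorem 4.2.1.** For all $A\ge3$ and $N\ge2$, the largest domain $D\subseteq\mathbf O(\mathcal A)$ that carries an admissible social welfare function without a dictator has exactly $c_A-c_{A-2}$ elements.

*Proof.* **Construction.** Fix distinct alternatives $a,b$, and let $D$ omit only the $c_{A-2}$ orders of the form $a\pi b$. Fix a strict tie-breaking order with $b$ first and $a$ last. Given a profile, use it to refine the order of individual 1 to a strict order $P$. The aggregate is $P$, except that $b\succ a$ whenever individual 2 strictly prefers $b$ to $a$.

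IIA and Unanimity are immediate. Individual 2 can overrule individual 1 on $\{a,b\}$, and individual 1 can overrule anyone else by preferring $b$ to $a$. So there is no dictator.

By the choice of $D$ and of the tie-breaking order, either the top of $P$ is not $a$, or its bottom is not $b$. In the first case, the top of $P$ beats every other alternative in the aggregate. In the second, the bottom of $P$ loses to every other alternative. Hence there is no total preference cycle.

**Upper bound.** Let $D$ omit fewer than $c_{A-2}$ orders, and let $w$ be admissible on $D$. We follow the field expansion and group contraction pattern of the classical proof of Arrow's theorem [11], using two observations.

- *Availability.* Among any $c_{A-2}$ pairwise disjoint subsets of $\mathbf O(\mathcal A)$, one is contained in $D$.
- *Traversal.* If all individuals rank a set of alternatives by the same weak order, then the aggregate has a $\succeq$-chain through that set which visits the indifference classes in order and is strict between classes. This follows from Unanimity and the fact that every complete relation has a Hamiltonian path.

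*Step 1: for each $S$, the relation $x\rhd_S y$ holds for all pairs or for none.*

Fix $a$, and suppose that $X=\{x: a\rhd_S x\}$ and $Y=\mathcal A\setminus(X\cup\{a\})$ are both non-empty. Put $n=A-1$. We claim that at least $c_{n-1}$ orders $\omega\in\mathbf O(X\cup Y)$ have their top class inside $X$ and their bottom class inside $Y$.

In the strict case there are $|X||Y|(n-2)!\ge(n-1)!$ such orders. In the weak case, choosing first the union of the top and bottom classes shows that there are

$$\sum_{t=2}^n\left[\binom nt-\binom{|X|}t-\binom{|Y|}t\right]c_{n-t}\ \ge\ \sum_{t=2}^n\binom{n-1}{t-1}c_{n-t}=c_{n-1}.$$

The inequality uses $\binom{|X|}t+\binom{|Y|}t\le\binom{n-1}t$ for $t\ge2$. This holds because an $(n-1)$-set has subsets of sizes $|X|$ and $|Y|$ that share only one point. The final equality counts weak orders by their top class.

By Availability, one such $\omega$ has both $a\omega$ and $\omega a$ in $D$. Give $a\omega$ to $S$ and $\omega a$ to everyone else. By Traversal, the aggregate contains a total preference cycle $a\succ x\succeq\dots\succeq y\succeq a$ with $x\in X$ and $y\in Y$, a contradiction. Hence the truth of $a\rhd_S x$ does not depend on $x$.

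Similarly, fix $b$ and suppose that $Y=\{y:y\rhd_S b\}$ and $X=\mathcal A\setminus(Y\cup\{b\})$ are both non-empty. Giving $\omega b$ to $S$ and $b\omega$ to everyone else, for a suitable $\omega$, yields the total cycle $b\succeq x\succeq\dots\succeq y\succ b$. Hence the truth of $y\rhd_S b$ does not depend on $y$.

Since $A\ge3$, any ordered pair can be changed into any other one coordinate at a time. This completes Step 1. Call $S$ *winning* if $x\rhd_S y$ for all pairs. Then $[N]$ is winning and $\emptyset$ is not.

*Step 2: if all members of a winning $S$ strictly prefer $a$ to $b$, then so does the aggregate.*

By Availability, there is an order $\pi$ on $\mathcal A\setminus\{a,b\}$ such that $D$ contains $a\pi b$, $\pi ab$, $\pi ba$ and, in the weak case, $\pi(a\sim b)$. Give $a\pi b$ to $S$. Give each other individual whichever of the remaining orders preserves their comparison of $a$ and $b$.

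At this profile, $S$ splits $(a,x)$ and everyone strictly prefers $x$ to $b$, for all $x\notin\{a,b\}$. So the aggregate has a chain $a\succ\dots\succ b$ through all alternatives. Admissibility forces $a\succ b$, and IIA transfers this to the original profile.

*Step 3: a minimal winning coalition is a singleton.*

Otherwise, it is a disjoint union $S_1\cup S_2$ of two coalitions that are not winning. Fix $a,b$. By Availability, there is a $\pi$ with $a\pi b$, $\pi ba$ and $ba\pi$ all in $D$. Give these orders to $S_1$, to $S_2$ and to everyone else, respectively.

For $x\notin\{a,b\}$, the pairs $(a,b)$, $(x,a)$ and $(x,b)$ are split by $S_1$, $S_2$ and $S_1\cup S_2$. Hence $b\succeq a$, $a\succeq x$ and $x\succ b$. Traversal now gives a total preference cycle, a contradiction.

Steps 2 and 3 show that $w$ has a dictator. ∎

**Note 4.2.2.** For $A\ge4$, the domain constructed above allows every triple to be ranked in every way. Indeed, place a fourth alternative alone at the top if it is not $a$, and alone at the bottom if it is. Arrow's theorem therefore holds on this domain, although its strengthening to total cycles fails.

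### 4.3 Dictatorship on Domains of Any Positive Density

An individual can prevent total cycles in two simple ways: by making their favourite alternative beat all others, or by making their least favourite lose to all others. Suppose they can do the first for alternatives in a set $T$, and the second for alternatives in a set $B$. This handles roughly a fraction $1-(1-|T|/A)(1-|B|/A)$ of the strict orders. Our main theorem shows that, apart from a few exceptional alternatives, every admissible function gives one individual enough powers of this kind to account for the density of its domain.

**Theorem 4.3.1.** For every $\varepsilon>0$ there is an $A_0$ such that the following holds for all $A\ge A_0$ and $N\ge2$. Let $w$ be admissible on a strict domain of density $\delta$. Then there are an individual $i$ and sets $T,B,K\subseteq\mathcal A$, with $|K|\le2\sqrt A$, such that:

1. $i$ is decisive over every pair $(x,y)$ of distinct alternatives outside $K$ with $x\in T$ or $y\in B$;
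2. $\delta\le1-(1-|T|/A)(1-|B|/A)+\varepsilon$.

The domain may now miss any particular profile, so the constructions of Section 4.2 are unavailable. We instead cut a random order into blocks and consider only profiles that rearrange whole blocks. Unanimity controls the aggregate within each block, and a bounded number of defects are used to close the cycle.

*Proof.* It suffices to prove the statement with $5\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1/5$. We take an integer $m$ large in terms of $\varepsilon$, and then $A$ large in terms of $m$. An event holds *with high probability* if these choices make its probability arbitrarily close to 1, regardless of $N$, $w$ and the domain $D$. Put $L=\lceil\sqrt A\rceil$.

**Step 1: At most two candidates for $i$.**

For $S\subseteq[N]$, define

$$\mathrm{Top}(S)=\{x: x\rhd_S y\text{ fails for at most }L\text{ alternatives }y\ne x\},$$

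$$\mathrm{Bot}(S)=\{y: x\rhd_S y\text{ fails for at most }L\text{ alternatives }x\ne y\}.$$

Let $\mathcal G=\{S:|\mathrm{Top}(S)|>2L+1\}$ and $\mathcal H=\{S:|\mathrm{Bot}(S)|>2L+1\}$.

Both families are proper. They contain $[N]$. If $S$ and its complement were both in $\mathcal G$, choose $X\subseteq\mathrm{Top}(S)$ and $Y\subseteq\mathrm{Top}([N]\setminus S)$, each of size $n=2L+2$. By (1), each of the at least $n(2L+1)$ pairs $(x,y)\in X\times Y$ with $x\neq y$ violates $x\rhd_S y$ or $y\rhd_{[N]\setminus S}x$. But at most $2nL$ pairs can do so. The argument for $\mathcal H$ is symmetric.

Call $i$ a *candidate* if $\mathcal G$ or $\mathcal H$ is principal at $i$, and let $I$ be the set of candidates. Thus $|I|\le2$. For each of $\mathcal G,\mathcal H$ that is non-principal, fix a partition as in Lemma 4.1.2.

**Step 2: The sets $T$, $B$ and $K$.**

Let $i\in I$, and fix one witness for each defect of $i$.

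Suppose $i$ does not have $m^3$ pairwise disjoint defects. Let $K$ consist of the alternatives in a maximal collection of disjoint defects. Then $|K|\le2m^3\le2\sqrt A$, and the theorem holds with $T=B=\mathcal A$. We may therefore fix a collection $\Lambda_i$ of $m^3$ pairwise disjoint defects of $i$.

Next, choose a maximal set of defects of $i$ in which each alternative occurs at most once as a first coordinate and at most $L$ times as a second coordinate. Let $T_i$ be the set of alternatives that do not occur as a first coordinate. For $x\notin T_i$, write the chosen defect as $(x,u_i(x))$. At most $A/L\le\sqrt A$ alternatives occur $L$ times as a second coordinate. By maximality, every defect $(x,y)$ with $x\in T_i$ has $y$ among them.

Exchanging the roles of the coordinates gives a set $B_i$ and defects $(v_i(y),y)$ for $y\notin B_i$, where $v_i$ takes each value at most $L$ times. It also gives a second exceptional set of size at most $\sqrt A$. If $K_i$ is the union of the two exceptional sets, then $T_i,B_i,K_i$ satisfy conclusion 1.

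Put

$$\rho=\max_{i\in I}\ \bigl[1-(1-|T_i|/A)(1-|B_i|/A)\bigr],$$

with $\rho=0$ if $I$ is empty. If $\delta\le\rho+5\varepsilon$ we are done, taking $T=B=K=\emptyset$ when $I$ is empty. We assume from now on that $\delta>\rho+5\varepsilon$, and construct a total preference cycle.

**Step 3: Blocks.**

Cut a uniformly random strict order on $\mathcal A$ into consecutive blocks $1,\dots,m$, of fixed sizes differing by at most one. Each block keeps its internal order, and is divided as evenly as possible into an upper and a lower half. Write $f_p$ and $\ell_p$ for the first and last alternatives of block $p$.

A strict order $P$ on $[m]$ yields a strict order $\widehat P$ on $\mathcal A$, obtained by arranging the blocks according to $P$. Let $D'=\{P:\widehat P\in D\}$, and let $\delta'=|D'|/m!$.

For $i\in I$, we make the following definitions.

- A pair $(p,q)$ of distinct blocks is *open* for $i$ if $f_p\notin T_i$ and $\ell_q\notin B_i$.
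- $\alpha_i(p)$ is the block containing $u_i(f_p)$ if $f_p\notin T_i$, and is $p+1$ (modulo $m$) otherwise.
- $\beta_i(q)$ is the block containing $v_i(\ell_q)$ if $\ell_q\notin B_i$, and is $q+1$ (modulo $m$) otherwise.

A *selection* consists of an open pair $(p_i,q_i)$ and a defect $(x_i,y_i)\in\Lambda_i$ for each $i\in I$. If $I$ is empty, there is exactly one selection. The *selected defects* of $i$ are

$$\bigl(f_{p_i},\,u_i(f_{p_i})\bigr),\qquad\bigl(v_i(\ell_{q_i}),\,\ell_{q_i}\bigr),\qquad(x_i,y_i).\tag{2}$$

Their three witnesses, together with $\{i\}$, generate a partition of $[N]$ into at most 9 parts. Let $\Pi$ be the common refinement of these partitions and those fixed in Step 1. At most two partitions are involved in all, so $\Pi$ has at most 81 parts. We identify a set of parts with its union.

We claim that the blocks can be chosen with the following five properties.

**(P1)** $\delta'>\rho+4\varepsilon$.

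**(P2)** For each $i\in I$, at most a fraction $\rho+\varepsilon$ of the ordered pairs of distinct blocks are not open.

**(P3)** Each of the maps $\alpha_i,\beta_i$ has at most $\sqrt m$ fixed points and takes each value at most $\sqrt m$ times.

**(P4)** For each $i\in I$ and all $p\ne q$, some $(x,y)\in\Lambda_i$ has $x$ in the upper half of $p$ and $y$ in the lower half of $q$.

**(P5)** The following hold for every selection, every union $R$ of parts of its partition $\Pi$, and all $p\ne q$.

- (a) Let $x$ be the second alternative of block $p$, or let $x=f_p$ with $p\notin\{p_i:i\in I\}$. If $x\rhd_R y$ for all $y$ in the lower half of $q$, then $R\in\mathcal G$.
- (b) Let $q\notin\{q_i:i\in I\}$. If $x\rhd_R\ell_q$ for all $x$ in the upper half of $p$, then $R\in\mathcal H$.

For each fixed $P$, the order $\widehat P$ is uniformly distributed. So $\mathbb E\,\delta'=\delta$, and (P1) holds with probability at least $\varepsilon$. It remains to show that each of the other properties holds with high probability.

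For (P2), the $f_p$ are a uniform sample without replacement, as are the $\ell_q$. The proportions of them outside $T_i$ and $B_i$ have means $1-|T_i|/A$ and $1-|B_i|/A$, and variances at most $1/m$. The proportion of open pairs is the product of these two proportions, up to $O(1/m)$. Now apply Chebyshev's inequality.

For (P3), consider those $u_i(f_p)$ that are defined. With probability $1-O(m^2L/A)$, they are distinct and none of them is the first alternative of a block. Conditionally on such a choice of $f_1,\dots,f_m$, their blocks are asymptotically independent and uniform as $A\to\infty$. For at most $m$ independent uniform values, the expected number of fixed points is at most 1, and some value is taken $s$ or more times with probability at most $m/s!$. Take $s=\lfloor\sqrt m\rfloor$. The default values $p+1$ add no fixed points and at most one preimage to each block. The same argument applies to $\beta_i$.

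For (P4), the $2m^3$ alternatives in $\Lambda_i$ fall into the $2m$ half-blocks asymptotically independently and uniformly. The failure probability for each $i$ is therefore at most $m^2(1-1/(4m^2))^{m^3}+o(1)$ as $A\to\infty$.

For (P5), fix the indices $p_i,q_i$ and the defects $(x_i,y_i)$, and reveal only the at most four alternatives $f_{p_i},\ell_{q_i}$. These determine whether the pairs are open and, if so, determine $\Pi$. Fix a union $R\notin\mathcal G$ of parts, and blocks $p\ne q$.

The alternative $x$ in (a) has not been revealed, so it lies in $\mathrm{Top}(R)$ with probability at most $(2L+1)/(A-4)$. If it does not, then $x\rhd_R y$ fails for at least $L-3$ unrevealed alternatives $y$. The lower half of $q$ has at least $A/(3m)$ unrevealed positions. Hence (a) fails for these data with probability at most

$$\frac{2L+1}{A-4}+\Bigl(1-\frac{L-3}{A}\Bigr)^{A/(3m)},$$

which tends to $0$ as $A\to\infty$. The same estimate holds for (b), using $\mathrm{Bot}(R)$. The number of cases is bounded in terms of $m$ alone, so a union bound gives (P5).

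We now fix blocks satisfying (P1)–(P5).

**Step 4: Choosing a selection.**

Let $\varphi(p,q)$ be the proportion of orders on $[m]$ with top $p$ and bottom $q$ that belong to $D'$. Its average over all $p\neq q$ is $\delta'$. Call $(p,q)$ *eligible* for $i$ if it is open for $i$ and $\varphi(p,q)\ge\varepsilon$. By (P1) and (P2), at least a fraction $2\varepsilon$ of the pairs are eligible for each $i\in I$.

For each $i\in I$, choose $(p_i,q_i)$ independently and uniformly among all pairs of distinct blocks, and put

$$\tau_i=\bigl(p_i,\ q_i,\ \alpha_i(p_i),\ \beta_i(q_i)\bigr).$$

By (P3), each entry takes any given value with probability at most $m^{-1/2}$, and all $4|I|$ entries are distinct with probability $1-O(m^{-1/2})$. Condition on their being distinct. All the pairs $(p_i,q_i)$ are then eligible with probability at least $\varepsilon^2$.

Put $\kappa=\varepsilon/(2\cdot8!)$. The following two statements hold with probability $1-O_\varepsilon(m^{-1/4})$.

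**(Q1)** For each ranking of the $4|I|$ entries, the orders in $D'$ that induce it have density at least $\kappa$.

**(Q2)** If $i,j\in I$ are distinct, then for each ranking of $\tau_j$, a proportion at least $\varphi(p_i,q_i)/24-\kappa$ of the orders with top $p_i$ and bottom $q_i$ lie in $D'$ and induce that ranking.

For (Q1), apply Lemma 4.1.4 to $D'$ with $\eta=O(m^{-1/2})$, followed by Markov's inequality and the bound $\delta'/8!\ge2\kappa$.

For (Q2), condition also on $\tau_i$. Then $(p_j,q_j)$ is uniform on a $1-O(m^{-1/2})$ fraction of all pairs, so each entry of $\tau_j$ still takes any given value with probability $O(m^{-1/2})$. Apply Lemma 4.1.4 to the set of orders $Q$ on $[m]\setminus\{p_i,q_i\}$ with $p_iQq_i\in D'$, and use Markov's inequality again.

We can therefore fix eligible pairs for which the $4|I|$ entries are distinct and (Q1) and (Q2) hold. By (P4), choose $(x_i,y_i)\in\Lambda_i$ with $x_i$ in the upper half of $p_i$ and $y_i$ in the lower half of $q_i$. This completes a selection, with partition $\Pi$.

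**Step 5: Choosing a profile.**

We assign an order $P_C$ on $[m]$ to each part $C\in\Pi$, and give $\widehat{P_C}$ to all members of $C$. Call $P_C$ *compliant* if $P_C\in D'$ and, for every selected defect $(x,y)$, the order $\widehat{P_C}$ ranks $x$ above $y$ exactly when $C$ is contained in the witness of that defect.

The defects (2) join the pairs of blocks $(p_i,\alpha_i(p_i))$, $(\beta_i(q_i),q_i)$ and $(p_i,q_i)$. As undirected edges, these form one path for each candidate, and the paths are disjoint. Any orientation of a forest is acyclic. So the comparisons required of $P_C$ all follow from a suitable ranking of the $4|I|$ entries. Moreover, if $C=\{i\}$ with $i\in I$, then the three comparisons for $i$'s own defects hold whenever $p_i$ is at the top and $q_i$ at the bottom, because each of their witnesses contains $i$.

Draw the $P_C$ independently. For $C=\{i\}$ with $i\in I$, draw uniformly among the orders with top $p_i$ and bottom $q_i$. For every other part, draw uniformly among all orders. By eligibility, (Q1) and (Q2), each $P_C$ is compliant with probability at least $\kappa$. Hence all are compliant with probability at least $\kappa^{81}$.

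Suppose $\mathcal F\in\{\mathcal G,\mathcal H\}$ is non-principal. Then so is the family it induces on $\Pi$. Also $|I|\le1$, so at most one order has a prescribed top and bottom. The existence of an $\mathcal F$-cut is invariant under relabelling $[m]$, so this prescription does not change its probability. There are only finitely many families on at most 81 points. Thus Lemma 4.1.3 makes this probability less than $\kappa^{81}/2$ when $m$ is large.

We can therefore fix compliant orders $P_C$ such that

$$\text{if }\mathcal F\in\{\mathcal G,\mathcal H\}\text{ and an }\mathcal F\text{-cut exists, then }\mathcal F\text{ is principal.}\tag{3}$$

The resulting profile lies in $D^N$.

**Step 6: The aggregate has no dominant set.**

Suppose $U$ is dominant. Each selected defect $(x,y)$ is split by its witness, so $y\succeq x$ in the aggregate. Hence

$$x\in U\ \Longrightarrow\ y\in U\qquad\text{for every selected defect }(x,y).\tag{4}$$

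By Unanimity, $U$ meets each block in an initial segment. Call a block *high* if its upper half lies in $U$. The lower half of any other block is disjoint from $U$. Note also that if $x\in U$ lies in block $p$, and $y\notin U$ lies in block $q\ne p$, then $x\rhd_{R(p,q)}y$.

*Case 1: some but not all blocks are high.* Apply (P5a) to the second alternative of each high block. It shows that the high blocks form a $\mathcal G$-cut. By (3), $\mathcal G$ is principal at some $i\in I$, so the high blocks form an initial segment of $P_{\{i\}}$. Thus $p_i$ is high and $q_i$ is not. This gives $x_i\in U$ and $y_i\notin U$, contradicting (4).

*Case 2: no block is high.* Since $U$ is non-empty, some $f_p$ lies in $U$. If $p=p_i$ for a candidate $i$, then (4) puts $u_i(f_p)$ in $U$, and hence also the first alternative of block $\alpha_i(p_i)$. Since the entries of the tuples are distinct, we may therefore assume $p\notin\{p_i:i\in I\}$. By (P5a), $\{p\}$ is a $\mathcal G$-cut. By (3), $\mathcal G$ is principal at some $i\in I$, so $p$ is the top of $P_{\{i\}}$. This means $p=p_i$, a contradiction.

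*Case 3: every block is high.* Since $U\ne\mathcal A$, some $\ell_q$ lies outside $U$. If $q=q_i$ for a candidate $i$, then (4) puts $v_i(\ell_q)$ outside $U$, and hence also the last alternative of block $\beta_i(q_i)$. We may therefore assume $q\notin\{q_i:i\in I\}$. By (P5b), $[m]\setminus\{q\}$ is an $\mathcal H$-cut. By (3), $\mathcal H$ is principal at some $i\in I$, so $q$ is the bottom of $P_{\{i\}}$. This means $q=q_i$, a contradiction.

So the aggregate has no dominant set, and it has strict comparisons within each block. By Lemma 4.1.1 it has a total preference cycle, contradicting admissibility. ∎

**Corollary 4.3.2.** For every $\varepsilon>0$ there is an $A_0$ such that the following holds for all $A\ge A_0$ and $N\ge2$. If $w$ is admissible on a strict domain of density at least $\delta$, then there is an individual who

- (a) is decisive over at least $(\delta-\varepsilon)A(A-1)$ ordered pairs, and
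- (b) dictates a set of at least $(1-\sqrt{1-\delta}-\varepsilon)A$ alternatives.

*Proof.* Assume $\varepsilon<1$, and apply Theorem 4.3.1 with $\varepsilon^2/4$. This gives

$$(1-|T|/A)(1-|B|/A)\le1-\delta+\varepsilon^2/4 .$$

Every defect of $i$ either meets $K$ or lies in $(\mathcal A\setminus T)\times(\mathcal A\setminus B)$. So there are at most $4A^{3/2}+(1-\delta+\varepsilon^2/4)A^2$ defects, which proves (a) for large $A$.

The larger of $T$ and $B$ has at least $(1-\sqrt{1-\delta}-\varepsilon/2)A$ elements, and $i$ dictates both $T\setminus K$ and $B\setminus K$. This proves (b). ∎

The next example shows that neither constant can be improved.

**Example 4.3.3.** Let $0<\delta\le1$ and $N\geq 2$, and choose $T\subseteq\mathcal A$ of size $t=\lceil(1-\sqrt{1-\delta})A\rceil$. Let $D$ consist of the strict orders whose top or bottom lies in $T$. Its density is

$$\delta_t=1-\frac{(A-t)(A-t-1)}{A(A-1)},\qquad\text{so that}\qquad\delta\le\delta_t\le\delta+O(1/A).$$

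On pairs that meet $T$, let the aggregate copy individual 1. On the other pairs, let it follow a unanimous preference when there is one, and be indifferent otherwise.

This function satisfies IIA and Unanimity. At every profile, either the top alternative of individual 1 beats all others, or their bottom alternative loses to all others. So the function is admissible.

The domain is closed under reversal, so both rankings of every pair occur. Individual 1 is decisive over exactly the pairs that meet $T$, which form a fraction $\delta_t$ of all ordered pairs. Nobody else is decisive over any pair. In particular, nobody dictates more than $t+1$ alternatives.

**Note 4.3.4.** Neither the error term nor the exceptional set in Theorem 4.3.1 can be removed.

For the error term, let $N\ge3$ be odd, and let $D$ consist of the strict orders with $a$ or $b$ at the top. This domain has density $2/A$. Pairwise majority voting is admissible on it, since $a$ or $b$ always beats every other alternative. Yet nobody is decisive over any pair.

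For the exceptional set, let $D$ consist of the strict orders that rank $a$ above $b$, so that its density is $1/2$. Let the aggregate copy individual 1, except that individual 2 can impose any comparison $a\succ x$ or $x\succ b$ by holding it. The alternatives that individual 1 ranks at least as high as $a$ always form a dominant set, so this function is admissible. However, for large $A$, conclusion 1 with $K=\emptyset$ would force $T\subseteq\{a\}$ and $B\subseteq\{b\}$, which is incompatible with conclusion 2 for small $\varepsilon$.

## 5 Conclusion

We have measured how much the theorem of Livson and Prokopenko depends on Unrestricted Domain. For both weak and strict preferences, it survives the removal of any $c_{A-2}-1$ orders and can fail after the removal of $c_{A-2}$. For strict preferences and many alternatives, the dictatorship then recedes gradually. On a domain of density $\delta$, the fraction of alternatives that must be dictated is asymptotically $1-\sqrt{1-\delta}$. In particular, an admissible function that treats all individuals symmetrically can exist only on strict domains whose density tends to zero.

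We have not determined the corresponding trade-off for domains of weak orders. Nor have we tried to optimise the rate of convergence. Note 4.3.4 shows that the error in Corollary 4.3.2(a) cannot be smaller than $2/A$, and we do not know whether $O(1/A)$ is attainable.

## A Proofs and Supplementary Results

**Proof of Lemma 4.1.1.** We adapt the usual proof of Camion's theorem [12] so as to retain a strict step.

As there is no dominant set, the digraph of $\succeq$ is strongly connected. A strict comparison together with a shortest return path is a cycle with a strict step. Let $C$ be a longest such cycle, and let $x\succ y$ be one of its strict steps.

Suppose $z\notin C$ is neither strictly above all of $C$ nor strictly below all of $C$. Start at a vertex of $C$ that is weakly preferred to $z$, and follow $C$ to the first subsequent vertex $q$ with $z\succeq q$. Its predecessor $p$ satisfies $p\succeq z\succeq q$, so $z$ can be inserted. By maximality, the longer cycle has no strict step. Hence $(p,q)=(x,y)$ and $x\sim z\sim y$. Now repeat the search starting at $y$. It stops at or before $x$, so $z$ can be inserted while keeping $x\succ y$, a contradiction.

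The alternatives outside $C$ thus divide into a set $C^+$ strictly above $C$ and a set $C^-$ strictly below it. Suppose $C$ does not span $\mathcal A$. Since $C$ is not dominant, $C^+$ is non-empty. Since $C^+$ is not dominant, there are $u\in C^-$ and $v\in C^+$ with $u\succeq v$. Replacing $x\succ y$ by $x\succ u\succeq v\succ y$ contradicts maximality. ∎

**Proof of Lemma 4.1.2.** This is a form of the three-part characterisation of ultrafilters [13]. Let $\mathcal F$ be the family, and suppose it induces a principal family on every partition into at most three parts.

Let $S$ be a minimal member of $\mathcal F$. If $S$ were a disjoint union of non-empty sets $S_1,S_2$, then the partition into $S_1$, $S_2$ and the remainder would put $S_1$ or $S_2$ in $\mathcal F$. So $S=\{i\}$ for some $i$. For any $R\ni i$, the partition into $\{i\}$, $R\setminus\{i\}$ and $[N]\setminus R$, omitting empty parts, shows that $R\in\mathcal F$. Since $\mathcal F$ is proper, it is principal at $i$, a contradiction.

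Finally, if the family induced on a refinement is principal, then so is the family induced on the original partition. ∎

**Proof of Lemma 4.1.3.** Note that $k\ge2$. Generate the orders from $m$ independent uniform points in $(0,1)^k$, where the $l$-th order prefers larger $l$-th coordinates.

Let $\Sigma$ be the set of sign vectors $\sigma\in\{+,-\}^k$ with $\{l:\sigma_l=-\}\notin\mathcal F$. Draw an arrow $u\to v$ when the sign vector of $v-u$ lies in $\Sigma$, i.e., when $R(u,v)\notin\mathcal F$. No arrow leaves an $\mathcal F$-cut. It therefore suffices to show that the sample is strongly connected with probability $1-o(1)$.

The all-plus vector lies in $\Sigma$, since $\emptyset\notin\mathcal F$. For each $l$, there is also some $\sigma^l\in\Sigma$ with $\sigma^l_l=-$. Otherwise $\mathcal F$ would contain every set containing $l$, and would be principal.

Put $\lambda=(\log m)^2/m$ and $\theta=2^{-k-1}$. Let $C_\sigma(u)$ be the box of points $v\in(0,1)^k$ for which $v-u$ has sign vector $\sigma$. Two events hold with probability $1-o(1)$.

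*(i) Every sample point $u$ has some $\sigma\in\Sigma$ with $\operatorname{vol}C_\sigma(u)\ge\lambda$.*

If this fails for $u$, the all-plus vector gives an $l$ with $1-u_l<\lambda^{1/k}$. For large $m$ we then have $u_l>1/2$, so the other $k-1$ side lengths of $C_{\sigma^l}(u)$ have product less than $2\lambda$. For fixed $l$, these lengths are independent uniform variables, and are independent of $u_l$. Their product is less than $s$ with probability $s\sum_{j=0}^{k-2}(\log(1/s))^j/j!$. The failure probability for $u$ is therefore $O(\lambda^{1+1/k}\log^km)=o(1/m)$.

*(ii) Every axis-parallel box in the cube with volume at least $c\lambda$ contains a sample point, where $c=3^{-k}\theta^{k^2}$.*

Each such box contains a product of dyadic intervals with volume at least $4^{-k}c\lambda$. For large $m$ there are at most $(2m)^k$ such products, and each is empty with probability at most $\exp(-4^{-k}c\log^2m)$.

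Assume (i) and (ii), and write $d(x)=\min(x,1-x)$. Given a sample point $u$, take $\sigma$ as in (i). Choose a sample point $v^0$ in the product of the middle thirds of the sides of $C_\sigma(u)$. Then $u\to v^0$ and $\prod_jd(v^0_j)\ge3^{-k}\lambda$.

For $l=1,\dots,k$ in turn, choose a sample point $v^l$ in the box whose $j$-th side, with $x=v^{l-1}_j$, is

$$\bigl(x,\ x+d(x)/2\bigr)\ \text{ if }\sigma^l_j=+,\qquad\qquad(\theta x,\ 2\theta x)\ \text{ if }\sigma^l_j=-.$$

Either interval has length at least $\theta d(x)$, and all its points $y$ satisfy $d(y)\ge\theta d(x)$. By induction, each of these boxes has volume at least $c\lambda$, so $v^l$ exists. By construction, $v^{l-1}\to v^l$.

At each step, every coordinate at most doubles. At step $l$, coordinate $l$ is multiplied by less than $2\theta$. Hence every coordinate of $v^k$ is less than $2^k\theta=1/2$.

Thus every sample point reaches a sample point in $(0,1/2)^k$. Reflection through the centre of the cube preserves the distribution of the sample and reverses all arrows. So, with probability $1-o(1)$, every sample point is also reachable from a sample point in $(1/2,1)^k$. The all-plus vector gives an arrow from every point of $(0,1/2)^k$ to every point of $(1/2,1)^k$, which proves strong connectivity. ∎

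**Proof of Lemma 4.1.4.** Let $P$ be a uniformly random strict order. Let $g_\tau(P)$ be the indicator that $P$ ranks $\tau$ in the specified way, minus $1/r!$. Then $\varphi_\tau-\varphi/r!=\mathbb E_P[\mathbf 1_F\,g_\tau]$. Let $s_\tau$ be the sign of this number, and let $\tau'$ be an independent copy of $\tau$. By the Cauchy–Schwarz inequality,

$$\mathbb E_\tau\bigl|\varphi_\tau-\varphi/r!\bigr|=\mathbb E_P\bigl[\mathbf 1_F\,\mathbb E_\tau[s_\tau g_\tau]\bigr]\le\Bigl(\mathbb E_{\tau,\tau'}\bigl[s_\tau s_{\tau'}\,\mathbb E_P[g_\tau g_{\tau'}]\bigr]\Bigr)^{1/2}.$$

When $\tau$ and $\tau'$ are disjoint, $g_\tau$ and $g_{\tau'}$ are independent with mean zero, so the innermost expectation vanishes. Otherwise, its absolute value is at most 1. The right-hand side is therefore at most $\sqrt\eta$. ∎
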